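# Near-Optimal Approximation for Diverse Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse feature selection asks for at most $k$ features that maximize the sum of a regression objective and a non-negative submodular regularizer. Das, Dasgupta and Kumar gave a $(1-e^{-\gamma/2})/7$ approximation, where $\gamma$ is the submodularity ratio of the regression objective. For $\gamma\le 2/3$ we obtain, up to any fixed $\epsilon>0$, the ratio

$$\bar\rho(\gamma)=\min\Big\{1-e^{-\gamma},\ \frac{1-e^{-\gamma}}{2-e^{-1}-e^{-\gamma}}\Big\}.$$

We prove that this is optimal for general monotone objectives with submodularity ratio $\gamma$ in the value oracle model. For all larger $\gamma$ our ratio is within $0.007$ of optimal. For $\gamma\ge0.813$ it equals $2\sqrt3-3$, the best published ratio for maximizing the regularizer alone.

## 1 Introduction

A sparse linear model is easier to interpret, and less sensitive to noise, when its features are not redundant. Das, Dasgupta and Kumar [6] encourage such models by adding a submodular diversity term $f$ to the squared multiple correlation $R^2$. The resulting objective is difficult because $R^2$ is monotone but only approximately submodular, while $f$ is submodular but need not be monotone.

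Their main result [6, Theorem 9] is a $(1-e^{-\gamma/2})/7$ approximation, which is always below $0.057$. Much more is known for each term separately: $1-e^{-\gamma}$ for the first [7], and $2\sqrt3-3\approx0.464$ for the second [1]. One might expect the smaller of these two ratios to be achievable for the sum. We show that in general it is not, and we determine the correct ratio for $\gamma\le2/3$.

The paper makes three contributions. (i) We give a randomized algorithm whose ratio $\rho(\gamma)$ is more than eight times that of [6] (Theorem 10). (ii) We show that for the two non-monotone spectral regularizers of [6], the best prefix of the greedy sequence achieves $1-e^{-\gamma}$ (Theorem 12). (iii) We prove that polynomially many value queries cannot beat $\bar\rho(\gamma)$ (Theorem 15). In particular, for $0.46\le\gamma\le0.79$ the sum is strictly harder than each of its terms. The table gives rounded values; the last upper bound is from [8].

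| $\gamma$ | 1/4 | 1/2 | 2/3 | 3/4 | 1 |
|---|---|---|---|---|---|
| Ratio in [6] | 0.017 | 0.032 | 0.040 | 0.045 | 0.056 |
| $\rho(\gamma)$ | 0.221 | 0.384 | 0.435 | 0.452 | 0.464 |
| Upper bound | 0.221 | 0.384 | 0.435 | 0.455 | 0.471 |

Theorem 15 concerns general monotone objectives. It does not exclude better algorithms that use the data matrix behind $R^2$.

## 2 Related work

Das and Kempe [7] introduced the submodularity ratio. Harshaw et al. [11] proved that $1-e^{-\gamma}$ is optimal in the oracle model, and used time-dependent weights to handle a modular penalty. We use such weights as well. Fu et al. [10] obtain the same ratio for monotone objectives in an online setting.

For non-monotone objectives, Santiago and Yoshida [15] obtain $\gamma e^{-1/\gamma}$ and $\gamma e^{-\gamma}$ under two notions of weak submodularity, and Jadav et al. [12] treat weakly DR-submodular functions. These conditions are imposed on the whole objective. They can fail for our sum, where a loss in one term may cancel a gain in the other.

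For non-monotone submodular maximization, successive ratios include $1/e$ [9], $0.401$ [3], $4/9$ [2] and $2\sqrt3-3$ [1]. Feldman and Kuhnle [8] show that $8/17$ cannot be beaten under a cardinality constraint, and [2] lowers this slightly.

The closest techniques are those of Aggarwal and Lu [2] and Aggarwal and Du [1]. They prove comparison inequalities with a linear error term, and remove that term by online linear optimization, following Pedramfar and Aggarwal [14]. We use this framework, and we use the main inequality of [1] as a black box. Our Lemma 7 extends the chain argument of [2, Lemma 4.1], which is related to double greedy [5]. The new step is to split the lower chain so that it produces a second output.

## 3 Preliminaries

We identify the features with $[n]$. Let $h$ be a non-negative monotone set function, such as $R_Z^2$, and let $f$ be a non-negative submodular function. Each is given by a value oracle, and the regularization constant is absorbed into $f$. We assume exact real arithmetic.

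**Definition 1 (Diverse feature selection)** *Given $1\le k\le n$, maximize $g(S)=h(S)+f(S)$ subject to $|S|\le k$. The optimal value is denoted by* OPT.

**Definition 2 (Submodularity ratio [7])** *$\gamma_{U,k}$ is the largest $\gamma\in[0,1]$ such that, for all $L\subseteq U$ and $|S|\le k$,*

$$\sum_{i\in S}\big(h(L\cup\{i\})-h(L)\big)\ge\gamma\big(h(L\cup S)-h(L)\big).$$

The bound in [6] is stated with $\gamma_{\tilde S,2k}$ for the output $\tilde S$. Ours uses $\gamma_{U,k}$ for the feasible sets $U$ that the algorithm evaluates. Neither local parameter dominates the other. The comparisons in Section 1 are made at a common lower bound $\gamma$, such as the ratio over all sets.

**Multilinear extension.** For $x\in[0,1]^n$, let $\mathcal S(x)$ contain each $i$ independently with probability $x_i$, and put $F(x)=\mathbb E f(\mathcal S(x))$. The function $F$ is affine in each coordinate. By submodularity, its partial derivatives are non-increasing in $x$, so $F$ is concave along non-negative directions.

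Scalar maps act on vectors coordinatewise. For any set function $\ell$, let $\Delta\ell(S)$ be the vector with entries $\ell(S\cup\{i\})-\ell(S)$. With $\mathcal S_t=\mathcal S(1-e^{-tx})$, the chain rule gives

$$\frac{d}{dt}\,\mathbb E\,\ell(\mathcal S_t)=\mathbb E\,\langle\Delta\ell(\mathcal S_t),x\rangle. \tag{1}$$

**Lemma 3 ([4, Lemma 2.2])** *If a random set $A$ contains each element with probability at most $p$, then $\mathbb Ef(O\cup A)\ge(1-p)f(O)$ for every set $O$.*

A vector $v=v(f,x)$ is *estimable* if one can sample, in polynomial time, an unbiased estimate of $v$ whose norm is at most $\mathrm{poly}(n)\max_S f(S)$. Define

$$\sigma=\frac{\sqrt3}{2},\qquad \alpha_0=\frac{\sigma}{1+\sigma}=2\sqrt3-3,\qquad \phi_0(s)=\begin{cases}1-e^{-s},&0\le s\le1-\sigma,\\ s/(\sigma+s),&1-\sigma<s\le1.\end{cases}$$

Note that $\phi_0(s)\le\min\{s,\ s/(\sigma+s)\}$.

**Theorem 4 ([1, Theorem 4.2])** *For every $x\in[0,1]^n$ there is an estimable vector $v$ such that, for all $O\subseteq[n]$,*

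$$f(O)\le\alpha_0^{-1}F(\phi_0(x))+\langle v,1_O-x\rangle .$$

The theorem in [1], whose proof is partly computer-checked, covers all non-negative continuously differentiable DR-submodular functions. We have specialized it to $F$. The vector is estimable because [1, Eq. (26)] expresses it through one-dimensional integrals of polynomially many values and partial derivatives of $F$, with explicit bounded weights; see also [1, Lemma 5.2].

## 4 Algorithms

Our algorithm maintains a fractional point $x$ and samples sets from transformed copies of it. We first define the admissible transformations and record two that come from earlier work (Lemma 6). We then prove a comparison with two outputs (Lemma 7) and use it to build a third (Theorem 8). Finally, we turn mixtures of the three into an algorithm (Theorem 10).

**Definition 5 (Scheme)** *A scheme is a finitely supported distribution on pairs $(\phi,T)$, where $T\in[0,1]$ and $1-e^{-Ts}\le\phi(s)\le s$ on $[0,1]$. Its regression factor is $\beta(\gamma)=\mathbb E[1-e^{-\gamma T}]$. It has diversity factor $\alpha$ if, for every $f$ and $x$, there is an estimable $v$ with*

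$$\alpha f(O)\le\mathbb E\,F(\phi(x))+\langle v,1_O-x\rangle\qquad\text{for all }O\subseteq[n]. \tag{2}$$

A mixture of schemes is a scheme, and its pair $(\beta,\alpha)$ is the corresponding average. From now on, $b=1-e^{-\gamma}$ and $c=1-1/e$.

**Lemma 6** *There are schemes with factors $P_0=(b,\,1/e)$ and $P_2=(1-\alpha_0^\gamma,\,\alpha_0)$.*

**Proof.** For $P_0$, take $\phi(s)=1-e^{-s}$ and $T=1$. The argument is the known linearized form of measured continuous greedy [9]; see [1, Section 2]. Let $v=\int_0^1e^{t-1}\,\mathbb E\Delta f(\mathcal S_t)\,dt$. Submodularity and Lemma 3 give $\mathbb E\langle\Delta f(\mathcal S_t),1_O\rangle\ge e^{-t}f(O)-\mathbb Ef(\mathcal S_t)$. By (1),

$$\langle v,1_O-x\rangle\ge\frac{f(O)}e-\int_0^1\frac{d}{dt}\big[e^{t-1}\mathbb Ef(\mathcal S_t)\big]dt\ge\frac{f(O)}e-F(1-e^{-x}).$$

For $P_2$, use Theorem 4 with $T=\ln(1/\alpha_0)<1$. We need $\phi_0(s)\ge1-\alpha_0^s$. This is clear on the first branch. On the second it is Bernoulli's inequality $(1+1/\sigma)^s\le1+s/\sigma$. ∎

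For $s\in[0,1]$ and $u=1-s$, define maps $y$ and $\psi$ by

$$1-y(s)=\max\Big\{u,\ \frac{u}{u+0.5},\ \frac{u+0.4}{1.9}\Big\},\qquad 0.6\,\psi(s)=\max\{0,\ s(1-y(s))-0.4\,y(s)\}. \tag{3}$$

**Lemma 7** *We have $0\le\psi(s)\le y(s)\le s$ and $\phi_0(s)\le y(s)$. For every $x$ there is an estimable $v$ such that, for all $O$,*

$$f(O)\le1.9\,F(y(x))+0.6\,F(\psi(x))+\langle v,1_O-x\rangle .$$

**Proof.** By (3), $y\le s$ and $y<1$. If $y\ne s$, then $y/(1-y)$ equals $1/(2u)$ or $(s+0.5)/(u+0.4)$. Both are at least $2s$, since $su\le1/4$. Hence $y\ge\min\{s,\ s/(0.5+s)\}$. This gives $y\ge\phi_0(s)$ and $s(1-y)\le y$, and the latter gives $\psi\le y$.

Now write $y_i=y(x_i)$, $\psi_i=\psi(x_i)$, $u_i=1-x_i$ and $o=1_O$. Set

$$q_i=0.6\psi_i+0.4y_i-x_i(1-y_i)\ge0,$$

$$r_i=\frac{q_i+u_iy_i}{1-y_i}=\max\Big\{\frac{u_iy_i}{1-y_i},\ \frac{(u_i+0.4)y_i}{1-y_i}-x_i\Big\}.$$

The second and third terms in the definition of $1-y$ imply $r_i\le1/2$. Relabel the coordinates so that $0=:r_0\le r_1\le\dots\le r_n$. This order depends only on $x$.

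For $0\le i\le n$, consider the four points

$$\begin{aligned}p_1^i&=(\psi_1,\dots,\psi_i,0,\dots,0),& p_2^i&=(y_1,\dots,y_i,0,\dots,0),\\ p_3^i&=(y_1,\dots,y_i,o_{i+1},\dots,o_n),& p_4^i&=(y_1,\dots,y_i,1,\dots,1).\end{aligned}$$

Fix $i\ge1$. Let $d_j=\partial_iF(p_j^{i-1})$ and $I_j=F(p_j^i)-F(p_j^{i-1})$. The points increase with $j$, so $d_1\ge d_2\ge d_3\ge d_4$. Define $v_i=(1-y_i)d_2+y_id_4$. The resulting vector is estimable and does not depend on $O$.

Since $F$ is affine in coordinate $i$,

$$0.6I_1+0.4I_2\ge\big(q_i+x_i(1-y_i)\big)d_2,\qquad r_iI_4=-(q_i+u_iy_i)d_4 .$$

Checking $o_i=0$ and $o_i=1$ separately gives $I_3=(y_i-o_i)d_3\ge y_id_4-o_iv_i$. Hence

$$I_3+(o_i-x_i)v_i\ge u_iy_id_4-x_i(1-y_i)d_2 .$$

Adding the three relations,

$$0.6I_1+0.4I_2+I_3+r_iI_4+(o_i-x_i)v_i\ge q_i(d_2-d_4)\ge0 .$$

Sum this over $i$. The first three terms telescope to $0.6F(\psi(x))+1.4F(y(x))-f(\emptyset)-f(O)$. The fourth sums to

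$$r_nF(y(x))-\sum_{i=1}^n(r_i-r_{i-1})F(p_4^{i-1})\le0.5\,F(y(x)).$$

Since $f(\emptyset)\ge0$, the lemma follows. ∎

We next merge the larger output $y$ with $\phi_0$, choosing the weights so that the merged map just dominates $1-e^{-s}$. Let

$$m=\frac{1.9-0.4e}{e-1/\alpha_0}=1.4420\ldots,\qquad W=\frac m{\alpha_0}+1.9=e(m+0.4)=5.0070\ldots,$$

and let $\mu=0.6/(W+0.6)=0.1070\ldots$.

**Theorem 8** *There is a scheme with factors $P_1=\big((1-\mu)b,\ \mu+(1-\mu)/e\big)$.*

**Proof.** Put $p=1.9/W>1/3$ and $\phi_1=(1-p)\phi_0+py$. Since $\phi_0\le y$, concavity along non-negative directions gives

$$(m/\alpha_0)F(\phi_0(x))+1.9F(y(x))\le WF(\phi_1(x)).$$

Adding $m$ times Theorem 4 to Lemma 7, we obtain an estimable $v$ with

$$(m+1)f(O)\le WF(\phi_1(x))+0.6F(\psi(x))+\langle v,1_O-x\rangle .$$

The scheme picks $(\phi_1,1)$ with probability $1-\mu$ and $(\psi,0)$ with probability $\mu$. Because $m+1=W/e+0.6$, its factors are $P_1$. Lemma 7 gives $\phi_1(s)\le s$ and $0\le\psi(s)\le s$. It remains to show that $\phi_1(s)\ge1-e^{-s}$.

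*Case $s\le1-\sigma$.* Here $\phi_1(s)\ge\phi_0(s)=1-e^{-s}$.

*Case $1-\sigma<s\le1/2$.* Here $y(s)=s$ and $s+\sigma-1\le(2\sigma-1)s\le3s/4$. By convexity of the reciprocal,

$$\phi_1(s)\ge\frac{s}{1+(1-p)(s+\sigma-1)}\ge\frac{s}{1+s/2}\ge1-e^{-s}.$$

The last step is equivalent to $\tanh(s/2)\le s/2$.

*Case $s>1/2$.* Let $u=1-s<1/2$ and $\theta=1-\alpha_0$. Then $(1-\phi_0(s))/\alpha_0=1/(1-\theta u)$, so the claim $W(1-\phi_1(s))\le We^{-s}$ reads

$$\max\Big\{\frac{1.9u}{u+0.5},\ u+0.4\Big\}\le(m+0.4)e^u-\frac m{1-\theta u}. \tag{4}$$

Since $\theta^2/(1-\theta/2)<0.4$, we have $1/(1-\theta u)\le1+\theta u+0.4u^2$. Also $e^u\ge1+u+u^2/2$. So the right side of (4) is at least

$$m(\alpha_0u+0.1u^2)+0.4(1+u+u^2/2)\ge0.4+1.06u+0.34u^2 .$$

This is at least $u+0.4$. It also exceeds the other term of the maximum, because

$$(u+0.5)(0.4+1.06u+0.34u^2)-1.9u\ge0.2-0.97u+1.23u^2>0;$$

the last quadratic has discriminant $0.9409-0.984<0$. ∎

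Our approximation ratio is

$$\rho(\gamma)=\max\big\{\min(\beta,\alpha):(\beta,\alpha)\in\mathrm{conv}\{P_0,P_1,P_2\}\big\}.$$

It is non-decreasing and 1-Lipschitz, because every regression factor is. In the present notation, $\bar\rho(\gamma)=\min\{b,\ b/(b+c)\}$.

**Lemma 9** *We have $\rho(\gamma)=\bar\rho(\gamma)$ for $\gamma\le2/3$, and $\rho(\gamma)=\alpha_0$ for $\gamma\ge0.813$. For every $\gamma\in[0,1]$, $\rho(\gamma)>\min\{\bar\rho(\gamma),8/17\}-0.007$.*

**Proof.** Let $\Lambda(\beta,\alpha)=(c\beta+b\alpha)/(b+c)$. Then

$$\Lambda(P_0)=\Lambda(P_1)=\frac b{b+c},\qquad\Lambda(P_2)=\frac{b-d(\gamma)}{b+c},\qquad d(\gamma)=(1-\alpha_0)b-c(1-\alpha_0^\gamma).$$

With $T=\ln(1/\alpha_0)=0.7676\ldots$, the function $e^{\gamma}d'(\gamma)=1-\alpha_0-cTe^{(1-T)\gamma}$ is decreasing, and it is negative at $2/3$. Since $d(0)=d(1)=0$, the function $d$ is non-negative on $[0,1]$ and decreasing on $[2/3,1]$. All three points have $\beta\le b$, so $\rho\le\bar\rho$.

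If $b\le1/e$, then $P_0$ gives $\rho\ge b$. If $b>1/e$ and $\gamma\le2/3$, then $P_0$ has $\beta>\alpha$, while $P_1$ has $\beta<0.435<\alpha$. The segment between them meets the diagonal $\beta=\alpha$. There both coordinates equal $\Lambda=b/(b+c)$. This proves the first claim.

Let $\gamma_2=\ln(1-\alpha_0)/\ln\alpha_0=0.8126\ldots$. For $\gamma\ge\gamma_2$, the point $P_2$ gives $\rho=\alpha_0>8/17-0.007$. For $2/3\le\gamma\le\gamma_2$, the segment $P_0P_2$ meets the diagonal, so $\rho\ge\Lambda(P_2)$. The loss $d(\gamma)/(b+c)$ is largest at $\gamma=2/3$, where it is less than $0.0076/1.118<0.007$. ∎

We now give the algorithm. Fix $\epsilon\in(0,1/2)$. If $(k+1)e^{-\epsilon^2k/4}>\epsilon$, then $k$ is bounded in terms of $\epsilon$, and we solve the problem exactly by enumeration.

Otherwise, let $K=\{x\in[0,1]^n:\sum_ix_i\le(1-\epsilon)k\}$. Let $\bar h$ and $\bar g$ agree with $h$ and $g$ on sets of size at most $k$, and vanish on larger sets. Let $J$ be a sufficiently large polynomial in $n$ and $1/\epsilon$. For each guess $\tau\in\{0,\epsilon,2\epsilon,\ldots\}\cap[0,1]$, take a mixture of the three schemes with $\min\{\beta(\tau),\alpha\}=\rho(\tau)$. Start at $x^1=0$ and do the following for $j=1,\dots,J$.

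1. Draw $(\phi,T)$ from the scheme, and draw a candidate $S_j\sim\mathcal S(\phi(x^j))$.
2. Draw $t$ uniformly from $[0,T]$ and $L_j\sim\mathcal S(1-e^{-tx^j})$. Set $w_j=Te^{\tau(t-T)}$.
3. Draw an estimate $\hat v_j$ of the vector in (2) at $x^j$. Set $\xi_j=w_j\Delta\bar h(L_j)+\hat v_j$.
4. Let $x^{j+1}$ be the Euclidean projection of $x^j+\eta_j\xi_j$ onto $K$, where $\eta_j=(n/\sum_{l\le j}\|\xi_l\|^2)^{1/2}$. If this sum is zero, do not move.

The output $\tilde S$ is the best feasible candidate over all guesses, or $\emptyset$ if there is none. The algorithm does not need to know the submodularity ratio.

**Theorem 10** *For fixed $\epsilon$, the algorithm runs in polynomial time. Let $\gamma$ be the minimum of $\gamma_{U,k}$ over the sets $U$ at which it evaluates $h$; all of these have size at most $k$. With probability at least $1-\epsilon$,*

$$g(\tilde S)\ge(\rho(\gamma)-8\epsilon)\,\mathrm{OPT}.$$

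**Proof.** The running time and the enumeration case are clear. Let $O$ be optimal, and put $o=(1-\epsilon)1_O\in K$. We have $0\le\bar h\le\mathrm{OPT}$ and, by submodularity, $f(S)\le\max\{1,|S|\}\,\mathrm{OPT}$. Hence $\|\xi_j\|\le\mathrm{poly}(n)\,\mathrm{OPT}$. Fix a guess $\tau$.

*Regret.* As in the standard analysis of online gradient ascent [17], projection gives

$$\langle\xi_j,o-x^j\rangle\le\frac{\|x^j-o\|^2-\|x^{j+1}-o\|^2}{2\eta_j}+\frac{\eta_j}2\|\xi_j\|^2 .$$

The steps $\eta_j$ are non-increasing, and squared distances in $K$ are at most $n$. Summing, and using the choice of $J$,

$$\sum_j\langle\xi_j,o-x^j\rangle\le\tfrac32\Big(n\sum_j\|\xi_j\|^2\Big)^{1/2}\le\epsilon J\,\mathrm{OPT}. \tag{5}$$

*One round.* Define

$$D_j=w_j\Big(\tau\big(h(O)-\bar h(L_j)\big)-\langle\Delta\bar h(L_j),x^j\rangle-(k+1)\mathrm{OPT}\cdot\mathbf 1[|L_j|\ge k]\Big)+\langle\hat v_j,o-x^j\rangle .$$

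Condition on the earlier rounds, write $x=x^j$, and let $H(t)=\mathbb E\bar h(\mathcal S_t)$. Given $(\phi,T)$ and $t$, the sets $S_j$ and $L_j$ have product distributions with marginals at most $x$. By the Chernoff bound, each has size at least $k$ with probability at most $\pi=e^{-\epsilon^2k/2}$. Recall that $(k+1)\sqrt\pi\le\epsilon$.

Given $T$, identity (1) shows that the first two terms of $D_j$ have expectation

$$\int_0^Te^{\tau(t-T)}\big(\tau h(O)-\tau H(t)-H'(t)\big)dt\ge(1-e^{-\tau T})h(O)-H(T).$$

The indicator term costs at most $\epsilon\,\mathrm{OPT}$, since $w_j\le1$. For the last term, apply (2) to the random set $\mathcal S(o)$ and take expectations. Concavity gives $F(o)\ge(1-\epsilon)f(O)$, so $\langle v,o-x\rangle\ge(1-\epsilon)\alpha f(O)-\mathbb EF(\phi(x))$. Therefore

$$\mathbb ED_j\ge\beta(\tau)h(O)+\alpha f(O)-\mathbb E\big[H(T)+F(\phi(x))\big]-2\epsilon\,\mathrm{OPT}. \tag{6}$$

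Since $\phi(x)\ge1-e^{-Tx}$, we can couple the samples so that $\mathcal S_T\subseteq S_j$. Monotonicity of $h$ then gives $\mathbb E\bar h(S_j)\ge\mathbb EH(T)-\pi\,\mathrm{OPT}$. By Cauchy–Schwarz and $\mathbb E|S_j|^2\le(k+1)^2$, infeasible candidates contribute at most $(k+1)\sqrt\pi\,\mathrm{OPT}$ to $\mathbb Ef(S_j)$. Thus

$$\mathbb E\bar g(S_j)\ge\mathbb E\big[H(T)+F(\phi(x))\big]-2\epsilon\,\mathrm{OPT}. \tag{7}$$

*All rounds.* By (6) and (7), $\bar g(S_j)+D_j$ has conditional expectation at least $(\rho(\tau)-4\epsilon)\mathrm{OPT}$. Its absolute value is at most $\mathrm{poly}(n)\,\mathrm{OPT}$. Azuma's inequality and a union bound show that, with probability at least $1-\epsilon$, every guess satisfies

$$\frac1J\sum_j\big(\bar g(S_j)+D_j\big)\ge(\rho(\tau)-5\epsilon)\,\mathrm{OPT}. \tag{8}$$

So far the submodularity ratio has not been used. Now take the largest guess $\tau\le(1-\epsilon)\gamma$, so that $\tau\ge\gamma-2\epsilon$. If $|L_j|<k$, then Definition 2 and monotonicity give

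$$\langle\Delta\bar h(L_j),o\rangle\ge\tau\big(h(L_j\cup O)-h(L_j)\big)\ge\tau\big(h(O)-h(L_j)\big).$$

If $|L_j|\ge k$, the left side is at least $-k\,\mathrm{OPT}$, while $\tau(h(O)-\bar h(L_j))\le\mathrm{OPT}$. In both cases $D_j\le\langle\xi_j,o-x^j\rangle$. By (5) and (8), some candidate has $\bar g(S_j)\ge(\rho(\tau)-6\epsilon)\mathrm{OPT}$. The theorem follows because $\rho$ is 1-Lipschitz. ∎

## 5 Spectral regularizers for diversity

Theorem 10, like the statement of [6, Theorem 9], assumes that $f$ is non-negative everywhere. The two non-monotone regularizers of [6] are normalized to be non-negative only on sets of size up to $3k$. They admit a simpler and stronger argument.

Forward Regression (FR) starts from $S_0=\emptyset$ and obtains $S_{i+1}$ by adding to $S_i$ the new feature that maximizes $g$.

**Proposition 11** *Suppose $f(S)=f_1(S)+\ell(|S|)$, where $f_1$ is submodular and is monotone on sets of size at most $2k$, $f_1(\emptyset)=0$, and $\ell\ge0$ on $\{0,\dots,k\}$. Then $\max_{i\le k}g(S_i)\ge(1-e^{-\gamma})\mathrm{OPT}$ with $\gamma=\gamma_{S_k,k}$.*

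**Proof.** Let $O$ be optimal and $j=|O|$; the case $j=0$ is trivial. FR makes the same choices for $g$ as for $G=h+f_1$. For $i<j$, the marginal gains of the elements of $O$ with respect to $G$ sum to at least $\gamma(G(S_i\cup O)-G(S_i))$. Hence

$$G(S_{i+1})-G(S_i)\ge\frac\gamma j\big(G(O)-G(S_i)\big).$$

As in [7], this gives $G(S_j)\ge(1-e^{-\gamma})G(O)$. Now add $\ell(j)\ge0$. ∎

Let $C$ be the Gram matrix of the unit-length features. The smoothed differential entropy and spectral variance regularizers are

$$f_{\rm de}(S)=\sum_i\log_2(\delta+\lambda_i(C_S))-3k\log_2\delta,\qquad f_{\rm sv}(S)=9k^2-\sum_i(\lambda_i(C_S)-1)^2 .$$

The next result improves the ratio in [6, Theorems 14 and 16].

**Theorem 12** *For any positive multiple of $f_{\rm de}$ (with $0<\delta\le1$) or of $f_{\rm sv}$, the best prefix of FR is a $(1-e^{-\gamma_{S_k,k}})$-approximation.*

**Proof.** We have $f_{\rm de}(S)=\log_2\det(I+C_S/\delta)+(3k-|S|)\log_2(1/\delta)$. The first term is monotone and submodular [6, Section 5].

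Also, $f_{\rm sv}(S)=f_1(S)+9k^2-4k|S|$, where $f_1(S)=4k|S|-\sum_{i\ne j\in S}C_{ij}^2$. The marginal gain of $i\notin S$ for $f_1$ is $4k-2\sum_{j\in S}C_{ij}^2$. It is non-increasing in $S$ and non-negative for $|S|\le2k$. Proposition 11 applies in both cases. ∎

## 6 Hardness

We construct $f$ and $h$ that make opposite demands on a small group of features. The construction follows Vondrák's symmetry gap method [16]. The regularizer is based on a directed cut that also appears in [1, 8], and one ingredient of $h$ is modeled on Nemhauser and Wolsey [13].

Fix $\delta\le1/4$ with $1/\delta$ an integer, and let $N$ be a large multiple of $\delta^{-2}$. The ground set is a disjoint union $A\cup B$ with $|A|=\delta N$ and $|B|=N/\delta$. The budget is $k=(1+\delta)N$. Choose $A^*\subset A$ and $B^*\subset B$ uniformly at random, each containing a $\delta$ fraction of its part. The set $O=(A\setminus A^*)\cup B^*$ is feasible.

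For a set $S$, let $a,a^*,a'$ be the fractions of $A$, $A^*$, $A\setminus A^*$ that lie in $S$. Let $t,t^*,t'$ be the numbers of elements of $S$ in $B$, $B^*$, $B\setminus B^*$, each divided by $N$. Put

$$z=(t^*-\delta t,\ a-a^*),\qquad Q(z)=\frac{z_1z_2}{1-\delta}.$$

Direct expansion gives

$$t(1-a)+Q(z)=t^*(1-a^*)+t'(1-a'). \tag{9}$$

### 6.1 The regularizer

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\eta\in(0,1)$, let $\chi(z)=\vartheta(\eta\ln\|z\|)$, with $\chi(0)=0$. Define

$$f(S)=t(1-a)+\chi(z)Q(z)+\delta^3(t+a)(2/\delta-t-a).$$

The last term lies in $[0,\delta]$.

**Lemma 13** *If $\eta$ is small enough in terms of $\delta$, then $f$ is non-negative and submodular, and $f(O)\ge1$.*

**Proof.** The first two terms together form a convex combination of $t(1-a)$ and (9), so $f\ge0$. At $O$ we have $\|z\|=\sqrt2(1-\delta)\ge1$. Hence $\chi=1$ there, and $f(O)\ge1$.

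View $f$ as a smooth function of $(t^*,t',a^*,a')$. Adding an element increases one of these variables by a fixed amount. It therefore suffices to show that every Hessian entry is non-positive.

This holds for $t(1-a)$ and for (9). The Hessian of the first two terms is a convex combination of these two Hessians, plus terms containing derivatives of $\chi$. The extra terms are $O(\eta)$, because

$$\nabla\chi=O(\eta/\|z\|),\quad\nabla^2\chi=O(\eta/\|z\|^2),\quad\nabla Q=O(\|z\|),\quad Q=O(\|z\|^2).$$

The gradient of $t+a$ is $(1,1,\delta,1-\delta)$, so every Hessian entry of the last term is at most $-2\delta^5$. This absorbs the error for small $\eta$. ∎

### 6.2 The monotone objective

Fix $\gamma\in(0,1)$ and put $\zeta=\sqrt\delta$. Let $q(s)=e^{-s}$ for $s\le\zeta$, and continue it along its tangent: $q(s)=e^{-\zeta}(1+\zeta-s)$ for $\zeta\le s\le1$. Define

$$\Phi_1=\max\{e^{-t'}q(t^*),\ \zeta\},\qquad\Phi_2=1-a,\qquad\Phi=\zeta\ln\big(e^{\Phi_1/\zeta}+e^{\Phi_2/\zeta}\big).$$

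Then $\max\{\Phi_1,\Phi_2\}\le\Phi\le\max\{\Phi_1,\Phi_2\}+\zeta$. Let $\kappa=e^{-1/(\zeta\delta N)}$, and take $N$ large enough that $\gamma'=\gamma/\kappa\le1$. Set

$$h(S)=\Phi(\emptyset)^{\gamma'}-\Phi(S)^{\gamma'} .$$

**Lemma 14** *The function $h$ is non-negative and monotone. It satisfies the inequality of Definition 2, with ratio $\gamma$, for all sets $L$ and $S$.*

**Proof.** The product $e^{-t'}q(t^*)$ is non-increasing and supermodular, since its factors are positive, decreasing and convex. Taking the maximum with a constant preserves this pair of properties. So $-\Phi_1$ and $-\Phi_2$ are monotone and submodular. In particular, $h$ is monotone with $h(\emptyset)=0$.

Fix $L$, and let $w_1,w_2>0$ be the partial derivatives of $\Phi$ with respect to $\Phi_1,\Phi_2$ at $L$. Convexity of $\Phi$ in these arguments, followed by submodularity of each $-\Phi_j$, gives

$$\Phi(L)-\Phi(L\cup S)\le\sum_{i\in S}\sum_{j=1}^2w_j\big(\Phi_j(L)-\Phi_j(L\cup\{i\})\big).$$

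Adding one element lowers each $\Phi_j$ by at most $1/(\delta N)$. Along the corresponding segment, the $j$th partial derivative of $\Phi$ stays at least $\kappa w_j$. Hence

$$\sum_{i\in S}\big(\Phi(L)-\Phi(L\cup\{i\})\big)\ge\kappa\big(\Phi(L)-\Phi(L\cup S)\big).$$

Finally, for $0<r\le s$,

$$\gamma's^{\gamma'-1}(s-r)\le s^{\gamma'}-r^{\gamma'}\le s^{\gamma'-1}(s-r).$$

Take $s=\Phi(L)$. Applying the left inequality to each element of $S$, and the right one to $S$ itself, gives the ratio $\gamma'\kappa=\gamma$. ∎

### 6.3 The bound

**Theorem 15** *Fix $\gamma\in(0,1)$, $\epsilon>0$, and a randomized algorithm that makes polynomially many value queries. There are arbitrarily large instances, with submodularity ratio at least $\gamma$ over all sets, on which its output has value at most $(\bar\rho(\gamma)+\epsilon)\mathrm{OPT}$ with probability tending to one.*

**Proof.** Use the objective $h+\nu f$, with $\nu\ge0$ chosen below. Call $S$ *balanced* if $\|z\|\le\min\{\delta,e^{-1/\eta}\}$.

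On a balanced set $\chi=0$, and we claim that $\Phi_1=\max\{e^{-t},\zeta\}$. If $t\ge\ln(1/\zeta)$, this follows from $q(s)\le e^{-s}$. Otherwise $t^*\le\delta\ln(1/\zeta)+\delta\le\delta/\zeta=\zeta$, so $q(t^*)=e^{-t^*}$. Thus on balanced sets both oracles agree with reference functions of $(t,a)$ that do not depend on $A^*$ or $B^*$.

By Hoeffding's inequality for sampling without replacement, any fixed set is balanced with probability $1-e^{-\Omega(N)}$. Run the algorithm on the reference functions. With probability tending to one, all its queries and its output are balanced. In that event the run on the true functions is identical. By averaging, some fixed choice of $A^*,B^*$ makes the output balanced with probability tending to one.

Below, $o(1)$ refers to letting $N\to\infty$ and then $\delta\to0$. Since $\Phi(O)\le2\zeta$, we have $\mathrm{OPT}\ge1+\nu-o(1)$. A feasible balanced set has $t\le1+\delta$. With $u=1-a$, its value is therefore at most

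$$1-\max\{1/e,u\}^\gamma+\nu u+o(1).$$

Apart from the error term, this expression is non-decreasing on $[0,1/e]$ and convex on $[1/e,1]$. Its maximum is $\max\{b+\nu/e,\ \nu\}$.

Choosing $\nu=0$ bounds the ratio by $b+o(1)$. Choosing $\nu=b/c$ makes the two terms of the maximum equal, and bounds the ratio by $\nu/(1+\nu)+o(1)=b/(b+c)+o(1)$. ∎

For every $\gamma$, the case $h=0$ also excludes any polynomial-time ratio above $8/17$ [8, Theorem 1.1]. By Lemma 9, the ratio in Theorem 10 is therefore optimal for $\gamma\le2/3$, and within $0.007$ of optimal for all $\gamma$.

## 7 Conclusions

We determined the oracle approximability of a monotone objective with submodularity ratio $\gamma\le2/3$ plus a non-negative submodular regularizer. The regularizer costs nothing in the ratio up to $\gamma=\ln\frac e{e-1}\approx0.459$, and forces a loss beyond that point. For $\gamma>2/3$ a gap of less than $0.007$ remains. Our general algorithm has a large running time, and we have not evaluated it experimentally. Finding a fast version, and deciding whether explicit access to the regression data allows a better ratio, are open problems.
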